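# A GENERIC DICHOTOMY IN NONEXPANSIVE VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $n\ge2$ coercive 1-Lipschitz criteria over a closed convex subset of $\mathbb R^m$ with nonempty interior, and give the space of such problems the topology of uniform convergence. For the Euclidean norm, the points of minimum of a Baire generic problem form a Cantor set. This set has Hausdorff dimension zero if $n\le m$ and positive Lebesgue measure if $n>m$. For an arbitrary norm, the measure is generically positive exactly when some $n$ or fewer extreme points of the dual unit ball have a convex hull which is a neighborhood of the origin.

## 1. Introduction

Zaslavski [12] proved that a generic continuous coercive problem with at least two criteria, on a proper metric space without isolated points, has infinitely many minimal values. In [13] he showed that problems with a nonclosed set of minimal values are dense. The proof in [12] creates new minimal values by digging narrow wells, with no control of their slopes. We ask how large the set of minimal values of a generic problem is when the slopes of the criteria are bounded in advance.

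The answer depends on the number of criteria. In Euclidean space, with few criteria, every problem can be approximated by problems with finitely many points of minimum. With more criteria than variables, an open everywhere dense set of problems has a set of points of minimum of positive volume, although generically this set is totally disconnected.

Other generic results in vector optimization concern stability and well-posedness [9, 11], or the stratification of Pareto sets of smooth mappings [7]. For smooth mappings with more criteria than variables, Pareto sets with interior can persist under $C^1$-small perturbations. Our perturbations are small only in the uniform norm. On the side of Lipschitz analysis, the closest results say that typical nonexpansive mappings have extremal derivatives [2, 5, 6] and, between Euclidean spaces of suitable dimensions, preserve the measure of rectifiable sets [1]. These results do not involve an order on the target space. To our knowledge, the size of the Pareto set of a typical nonexpansive mapping has not been studied.

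Let $m\ge1$ and $n\ge2$ be integers. Equip $\mathbb R^n$ with the Chebyshev norm $\|\cdot\|$ and put $\mathbf 1=(1,\dots,1)$. For $a,b\in\mathbb R^n$, write $a\le b$ if $a_i\le b_i$ for all $i$, and $a\ll b$ if $a_i<b_i$ for all $i$. Equip $\mathbb R^m$ with a norm $|\cdot|$. Denote by $B(x,r)$ its closed balls and by $B^*$ the dual unit ball. Lebesgue measure on $\mathbb R^m$ is denoted by $\mu$, and $k$-dimensional Hausdorff measure by $\mathcal H^k$.

Let $X\subset\mathbb R^m$ be a closed convex set with nonempty interior. Denote by $\mathcal L(X)$ the set of mappings $F=(f_1,\dots,f_n):X\to\mathbb R^n$ such that each $f_i$ is 1-Lipschitz and $f_i(x)\to\infty$ as $|x|\to\infty$. The last condition is void if $X$ is bounded. Set

$$\tilde d(F,G)=\sup_{x\in X}\|F(x)-G(x)\|,\qquad d=\tilde d\,(1+\tilde d)^{-1},\tag{1.1}$$

where $\infty/\infty=1$. Then $(\mathcal L(X),d)$ is a closed subspace of the complete metric space studied in [12]. A property is *generic* if it holds on a countable intersection of open everywhere dense subsets of $\mathcal L(X)$.

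For $F\in\mathcal L(X)$ we use the following sets.

- $M(F)$ is the set of *points of minimum*: those $x\in X$ for which $F(y)\le F(x)$ implies $F(y)=F(x)$. The set of *minimal values* is $v(F)=F(M(F))$.
- $W(F)$ is the set of *points of weak minimum*: those $x\in X$ for which no $y\in X$ satisfies $F(y)\ll F(x)$.
- For $c>0$, $S_c(F)$ is the set of those $x\in X$ for which
$$\max_i\,(f_i(y)-f_i(x))\ge c\min\{1,|y-x|\}\quad\text{for all }y\in X.\tag{1.2}$$
The elements of $S(F)=\bigcup_{c>0}S_c(F)$ are the *points of sharp minimum*.

Clearly $S(F)\subset M(F)\subset W(F)$. The following standard facts are proved in Section 2.

**Proposition 1.1.** *Let $F\in\mathcal L(X)$.*

(i) *The set $W(F)$ is compact, and for each $x\in X$ there is $z\in M(F)$ with $F(z)\le F(x)$.*

(ii) *If $F_k\to F$ and $x_k\in W(F_k)$, then $\{x_k\}$ is bounded and its cluster points belong to $W(F)$.*

(iii) *For each open $U\subset\mathbb R^m$ the set $\{G:W(G)\subset U\}$ is open. The function $G\mapsto\mu(W(G))$ is upper semicontinuous.*

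Our main result, proved in Section 6, is the following.

**Theorem 1.2.** *Let the norm $|\cdot|$ be Euclidean. A generic $F\in\mathcal L(X)$ has the following properties.*

(i) *$M(F)=W(F)$, the mapping $F$ is one-to-one on this set, and both $M(F)$ and $v(F)$ are Cantor sets.*

(ii) *If $n\le m$, then $M(F)$ and $v(F)$ have Hausdorff dimension zero.*

(iii) *If $n>m$, then every nonempty relatively open subset of $M(F)$ has positive Lebesgue measure, and $0<\mathcal H^m(v(F))<\infty$.*

For other norms the threshold may move. Let $\sigma$ be the least number of extreme points of $B^*$ whose convex hull contains $0$ in its interior. By Steinitz's theorem (see [3]), $m+1\le\sigma\le2m$. If the norm is differentiable away from $0$, then every boundary point of $B^*$ is extreme and $\sigma=m+1$. For the Chebyshev norm on $\mathbb R^m$ we have $\sigma=2m$.

**Theorem 1.3.** *Let the norm $|\cdot|$ be arbitrary.*

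(i) *If $n\ge\sigma$, then $\mu(S(F))>0$ and $\mathcal H^m(v(F))>0$ for all $F$ in an open everywhere dense subset of $\mathcal L(X)$.*

(ii) *If $n<\sigma$, then $\mu(W(F))=0$ and $\mathcal H^m(v(F))=0$ for a generic $F\in\mathcal L(X)$.*

**Theorem 1.4.** *Let $n\le m$, and assume that the norm is Euclidean or that $X=\mathbb R^m$. Then the mappings $F$ with finite $W(F)$ are everywhere dense in $\mathcal L(X)$. For a generic $F$, the sets $W(F)$ and $v(F)$ have Hausdorff dimension zero.*

Theorems 1.3 and 1.4 are proved in Sections 4 and 5. For the Euclidean norm they show that the problems with finitely many minimal values are everywhere dense if $n\le m$ and nowhere dense if $n>m$. Section 7 shows that the assumption on the norm or on $X$ in Theorem 1.4 cannot be dropped. We do not determine the generic Hausdorff dimension when $m<n<\sigma$.

## 2. Proof of Proposition 1.1

Fix $\theta\in\operatorname{int}X$ and choose $R>0$ such that $F(x)\ge F(\theta)+3\cdot\mathbf 1$ for all $x\in X$ with $|x-\theta|\ge R$. Then

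$$G(\theta)\ll G(x)\quad\text{whenever }\tilde d(F,G)\le1,\ x\in X,\ |x-\theta|\ge R.\tag{2.1}$$

Hence the sequence in (ii) is bounded. Let $x$ be the limit of a subsequence. If $F(y)\ll F(x)$, then $F_k(y)\ll F_k(x_k)$ for large $k$ in this subsequence, which is impossible. This proves (ii).

Taking $F_k=F$ shows that $W(F)$ is compact. Any minimizer $z$ of $f_1+\dots+f_n$ on the compact set $\{y:F(y)\le F(x)\}$ belongs to $M(F)$. This proves (i). Assertion (iii) follows from (ii) and the outer regularity of $\mu$. $\square$

## 3. Auxiliary results

The first two propositions allow us to change the domain when proving density statements.

**Proposition 3.1.** *Let $F\in\mathcal L(X)$ and $K=X\cap B(\theta,R)$, with $\theta,R$ as in Section 2. If $H\in\mathcal L(K)$ and $\tilde d(H,F|_K)\le\epsilon\le1$, then $H$ has an extension $G\in\mathcal L(X)$ with $\tilde d(F,G)\le\epsilon$ and $W(G)=W(H)$.*

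*Proof.* Extend each $h_i$ to the 1-Lipschitz function $\bar h_i(x)=\min_{y\in K}(h_i(y)+|x-y|)$ and put

$$g_i=\max\{f_i-\epsilon,\ \min\{\bar h_i,f_i+\epsilon\}\}.$$

Then $G\in\mathcal L(X)$ extends $H$ and $\tilde d(F,G)\le\epsilon$. By (2.1), $G(\theta)\ll G(x)$ for all $x\in X\setminus K$. Hence $W(G)=W(H)$. $\square$

**Proposition 3.2.** *Assume that the norm is Euclidean or that $X=\mathbb R^m$. Let $F\in\mathcal L(X)$ and $\epsilon\in(0,1)$. There is $\hat F\in\mathcal L(\mathbb R^m)$, with Lipschitz constant less than $1$, which has the following property. For each $\hat G\in\mathcal L(\mathbb R^m)$ sufficiently close to $\hat F$ there is $G\in\mathcal L(X)$ such that*

$$\tilde d(F,G)\le\epsilon,\qquad W(G)=W(\hat G),\qquad G=\hat G\ \text{ on }W(G).\tag{3.1}$$

*The mapping $\hat F$ may be chosen continuously differentiable, or affine on the simplices of a locally finite triangulation.*

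*Proof.* Let $K$ be as in Proposition 3.1. We may assume that $\theta=0$. Let $t\in(0,1)$. If $X=\mathbb R^m$, put $\hat F=tF$. Otherwise let $Q$ be the Euclidean nearest point projection onto $K$, and put

$$\hat F(x)=t^2F(Q(x/t))+\tfrac12(1-t)\operatorname{dist}(x,tK)\,\mathbf 1.$$

In both cases $\hat F\in\mathcal L(\mathbb R^m)$ has Lipschitz constant less than $1$, and $\hat F\to F$ uniformly on $K$ as $t\to1$. Moreover, $W(\hat F)\subset\operatorname{int}K$. In the first case this follows from (2.1). In the second case $\hat F(tQ(x/t))\ll\hat F(x)$ for all $x\notin tK$.

Fix $t$ so that $\|\hat F-F\|\le\epsilon/2$ on $K$. If $\hat G$ is close to $\hat F$, then $W(\hat G)\subset K$ by Proposition 1.1(iii). Proposition 1.1(i) then gives $W(\hat G|_K)=W(\hat G)$. Applying Proposition 3.1 to $H=\hat G|_K$, we obtain (3.1).

Finally, $\hat F$ may be replaced by any sufficiently close mapping with Lipschitz constant less than $1$. A mollification of $\hat F$ is such a mapping. It has bounded second derivatives, so its affine interpolant on a sufficiently small dilate of a fixed periodic triangulation is also such a mapping. $\square$

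The next proposition is the source of positive measure. If $F$ grows at the maximal rate along a family of lines, then so does every nearby nonexpansive mapping, at most points and at all scales. Passing from one direction to all directions is a quantitative form of an argument of Fitzpatrick [4].

**Proposition 3.3.** *Let $P\subset\mathbb R^m$ be a subspace of dimension $k\ge1$. Let $w_1,\dots,w_n\in P$ be unit vectors at which the norm is differentiable, with derivatives $\xi_1,\dots,\xi_n$. Let $F\in\mathcal L(X)$, $x_0\in X$, $r,c>0$, and write $D_s=(x_0+P)\cap B(x_0,s)$. Assume that $D_r\subset X$, that $D_{r/2}\subset S_c(F)$, and that*

$$f_i(x)=f_i(x_0)+\xi_i(x-x_0),\qquad x\in X\cap B(x_0,r),\quad i=1,\dots,n.\tag{3.2}$$

*Then there is $C>0$ such that, for all $G\in\mathcal L(X)$ sufficiently close to $F$,*

$$\mathcal H^k\big(D_{r/2}\setminus S_{c/2}(G)\big)\le C\,\tilde d(F,G).$$

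*Proof.* By differentiability there is $T\ge\max\{1,r\}$ such that $|Tw_i-h|\le T-\xi_i(h)+c/4$ for all $i$ and all unit vectors $h$. Put $\delta=c/(4T)$ and $\epsilon=\tilde d(F,G)$, and assume that $\epsilon\le cr/(8T)$. Call a point $x\in D_{r/2}$ *good* if

$$g_i(x+tw_i)-g_i(x)\ge(1-\delta)t,\qquad t\in[0,r/2],\quad i=1,\dots,n.\tag{3.3}$$

Fix $i$ and a chord $\{a+tw_i:t\in I\}$ of $D_r$. The function $\varphi(t)=t-g_i(a+tw_i)$ is nondecreasing, because $g_i$ is 1-Lipschitz. By (3.2) and $\xi_i(w_i)=1$, its total increase on $I$ is at most $2\epsilon$. By the rising sun lemma, the set

$$\{t\in I:\ \varphi(t')-\varphi(t)>\delta(t'-t)\text{ for some }t'\in I,\ t'>t\}$$

has length at most $2\epsilon/\delta$. Fubini's theorem now shows that the points of $D_{r/2}$ which are not good form a set of $\mathcal H^k$ measure at most $C\epsilon$, with $C$ independent of $G$.

It remains to show that every good point $x$ belongs to $S_{c/2}(G)$. Let $y\in X$ and $h=y-x\ne0$.

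Suppose that $|h|\le r/(2T)$, and put $t=T|h|$. By (3.3), the choice of $T$, and (3.2),

$$\begin{aligned}g_i(y)-g_i(x)&\ge g_i(x+tw_i)-g_i(x)-|tw_i-h|\\&\ge(1-\delta)t-\big(t-\xi_i(h)+c|h|/4\big)\\&=f_i(y)-f_i(x)-c|h|/2.\end{aligned}$$

Since $x\in S_c(F)$ and $|h|\le1$, the maximum over $i$ is at least $c|h|/2$.

If $|h|>r/(2T)$, then

$$\max_i\,(g_i(y)-g_i(x))\ge c\min\{1,|h|\}-2\epsilon\ge\tfrac c2\min\{1,|h|\}.\qquad\square$$

As in [12], we dig a well by taking a minimum with a cone. Here the slope is at most one and the bottom is a prescribed linear mapping.

**Proposition 3.4.** *Let $F\in\mathcal L(X)$, $z\in W(F)$, $\epsilon>0$ and $\xi_1,\dots,\xi_n\in B^*$. There are $G\in\mathcal L(X)$ with $\tilde d(F,G)\le2\epsilon$ and a ball $B(x_0,3r)\subset X\cap\operatorname{int}B(z,\epsilon)$, $r>0$, such that:*

(a) *$g_i(x)=g_i(x_0)+\xi_i(x-x_0)$ for all $x\in B(x_0,r)$ and all $i$;*

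(b) *if $x\in B(x_0,r)$, $y\in X$ and $G(y)\le G(x)$, then $y\in B(x_0,3r)$ and $\xi_i(y-x)\le0$ for all $i$.*

*Proof.* Choose $x_0\in\operatorname{int}X$ with $|x_0-z|\le\epsilon/2$, and $r\in(0,\epsilon/6)$ with $B(x_0,3r)\subset X$. Put

$$h_i(x)=f_i(x_0)-\epsilon+\max\{\xi_i(x-x_0),\ |x-x_0|-2r\},\qquad g_i=\min\{f_i,h_i\}.$$

Since $h_i\ge f_i-\epsilon-2r$, we have $G\in\mathcal L(X)$ and $\tilde d(F,G)\le2\epsilon$. On $B(x_0,3r)$ we have

$$h_i\le f_i(x_0)-\epsilon+3r\le f_i(x_0)-3r\le f_i,$$

so $g_i=h_i$ there. On $B(x_0,r)$ the maximum defining $h_i$ equals its first term. This gives (a).

Let $x,y$ be as in (b). Then

$$G(x)\le F(x_0)-(\epsilon-r)\mathbf 1\ll F(z).\tag{3.4}$$

If $|y-x_0|>3r$, then $h_i(y)>f_i(x_0)-\epsilon+r\ge g_i(x)$ for every $i$. The inequality $G(y)\le G(x)$ then forces $F(y)\le G(x)$. By (3.4), this contradicts $z\in W(F)$. Hence $y\in B(x_0,3r)$, and $\xi_i(y-x)\le g_i(y)-g_i(x)\le0$. $\square$

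**Proposition 3.5.** *Let $F\in\mathcal L(X)$, $z\in W(F)$ and $\epsilon>0$. There is a nonempty open set $\mathcal U\subset\{H\in\mathcal L(X):\tilde d(F,H)\le3\epsilon\}$ such that, for each $H\in\mathcal U$, the set $M(H)\cap B(z,\epsilon)$ has at least two points. If $n\ge\sigma$, we may also require that $\mu(S(H)\cap B(z,\epsilon))>0$.*

*Proof.* Suppose first that $n\ge\sigma$. Choose extreme points $\xi_1,\dots,\xi_n$ of $B^*$, with repetitions if necessary, whose convex hull contains $0$ in its interior. This condition is open. Exposed points are dense among extreme points [10, Theorem 18.6], so we may assume that the $\xi_i$ are exposed. Then $\xi_i$ is the only subgradient of the norm at some unit vector $w_i$, and hence is its derivative there [10, Theorem 25.1]. There is $c_0>0$ with $\max_i\xi_i(h)\ge c_0|h|$ for all $h$.

Take $G,x_0,r$ from Proposition 3.4. For $x\in B(x_0,r/2)$ and $y\in X$, put $\Phi(x,y)=\max_i(g_i(y)-g_i(x))$. By (a), $\Phi(x,y)\ge c_0|y-x|$ when $|y-x|\le r/2$. By (b), $\Phi(x,y)>0$ when $y\ne x$. Also $\Phi(x,y)\to\infty$ as $|y|\to\infty$, uniformly in $x$. By compactness, $B(x_0,r/2)\subset S_c(G)$ for some $c>0$. Proposition 3.3 with $P=\mathbb R^m$ shows that a small neighborhood of $G$ serves as $\mathcal U$.

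Suppose now that $n<\sigma$. Choose a unit vector $w$ and $\xi\in B^*$ with $\xi(w)=1$. Apply Proposition 3.4 with $\xi_1=\xi$ and $\xi_2=\dots=\xi_n=-\xi$, and put $x_\pm=x_0\pm rw$. For each $H\in\mathcal L(X)$ choose $y_\pm(H)\in M(H)$ with $H(y_\pm(H))\le H(x_\pm)$.

As $H\to G$, these points stay bounded, and their cluster points $y$ satisfy $G(y)\le G(x_\pm)$. By (b), such $y$ lie in $B(x_0,3r)$ and satisfy $\xi(y-x_0)=\pm r$. Thus $y_+(H)$ and $y_-(H)$ are distinct points of $B(z,\epsilon)$ for all $H$ close to $G$. $\square$

## 4. Proof of Theorem 1.3

We use the fact that a real semicontinuous function on a complete metric space is continuous at a generic point. The first lemma is a version of a known principle for differential inclusions [2, 5]. We include a proof.

**Lemma 4.1.** *Let $X$ be compact. For a generic $F\in\mathcal L(X)$, each $Df_i(x)$ is an extreme point of $B^*$ for almost every $x\in X$.*

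*Proof.* Fix a Euclidean norm $|\cdot|_2$ on the dual space and put $J(F)=\sum_i\int_X|Df_i|_2^2\,d\mu$. Uniform convergence in $\mathcal L(X)$ implies weak $L^2$ convergence of the derivatives, so $J$ is lower semicontinuous. It suffices to prove the assertion at a point of continuity $F$ of $J$.

Suppose that it fails for a component $f$ of $F$. Then there are $a>0$ and a set $E\subset\operatorname{int}X$ of positive measure such that, for each $x\in E$, some $\zeta$ with $|\zeta|_2=2a$ satisfies $Df(x)\pm\zeta\in B^*$.

Let $t\in(1/2,1)$. Extend $f$ to a 1-Lipschitz function on $\mathbb R^m$, mollify, and multiply by $t$. We obtain smooth $t$-Lipschitz functions $h_k$ with $h_k\to tf$ uniformly on $X$ and $Dh_k\to tDf$ almost everywhere on $X$. For almost every $x\in E$, with the corresponding $\zeta$, we have $Dh_k(x)\pm\zeta/2\in\operatorname{int}B^*$ for all large $k$.

Choosing $t$ close to $1$ and then $k$ large, we find a smooth 1-Lipschitz function $h$, arbitrarily close to $f$ both uniformly and in $W^{1,2}$ on $X$, such that the open set

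$$\{x\in\operatorname{int}X:\ Dh(x)\pm\zeta\in\operatorname{int}B^*\text{ for some }\zeta\text{ with }|\zeta|_2=a\}$$

has measure greater than $\mu(E)/2$. By Vitali's theorem there are finitely many disjoint closed balls $B_j\subset X$, of total measure greater than $\mu(E)/2$, and functionals $\zeta_j$ with $|\zeta_j|_2=a$, such that $Dh\pm\zeta_j\in\operatorname{int}B^*$ on $B_j$. Choose smooth functions $\chi_j$ with values in $[0,1]$, supported in $B_j$, with $\sum_j\int\chi_j^2\,d\mu>\mu(E)/2$. Put

$$u_l(x)=h(x)+l^{-1}\sum_j\chi_j(x)\sin(l\zeta_j(x)).$$

On $B_j$ we have $Du_l=Dh+\chi_j\cos(l\zeta_j(x))\zeta_j+O(1/l)$, and outside these balls $Du_l=Dh$. Hence $u_l$ is 1-Lipschitz for large $l$. Moreover, $u_l\to h$ uniformly, and the Riemann–Lebesgue lemma gives

$$\lim_{l\to\infty}\int_X|Du_l|_2^2\,d\mu\ge\int_X|Dh|_2^2\,d\mu+\frac{a^2\mu(E)}4.$$

Replacing $f$ by $u_l$ contradicts the continuity of $J$ at $F$. $\square$

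**Lemma 4.2.** *Let $X$ be compact and let $G\mapsto\mu(W(G))$ be continuous at $F$. Then, for almost every $x\in W(F)$, no unit vector $w$ satisfies $DF(x)w\le0$.*

*Proof.* Let $E$ be the set of points $x\in W(F)\cap\operatorname{int}X$ at which $F$ is differentiable and such a vector $w_x$ exists. Suppose that $\beta:=8^{-m}\mu(E)/4>0$. Choose an open set $U\supset W(F)$ with $\mu(U)<\mu(W(F))+\beta$, and let $\eta\in(0,1)$.

By Vitali's theorem there are finitely many disjoint balls $B(x_j,r_j)\subset U\cap X$, with $x_j\in E$ and $r_j\le1$, of total measure greater than $\mu(E)/2$, such that

$$\|F(y)-F(x_j)-DF(x_j)(y-x_j)\|\le\eta r_j/16,\qquad y\in B(x_j,r_j).\tag{4.1}$$

Put

$$\psi(y)=\max_j\max\{0,r_j-|y-x_j|\},\qquad G=(1-\eta)F+\eta\psi\mathbf 1.$$

Then $G\in\mathcal L(X)$ and $\tilde d(F,G)\le\eta(1+\max_X\|F\|)$. In particular, $W(G)\subset U$ if $\eta$ is small.

Let $y\in B(x_j,r_j/8)$ and $y'=y+(r_j/2)w_{x_j}\in B(x_j,r_j)$. By (4.1), $F(y')\le F(y)+(\eta r_j/8)\mathbf 1$. Also $\psi(y')\le\psi(y)-r_j/4$. Hence $G(y')\ll G(y)$. Thus $W(G)$ misses all the balls $B(x_j,r_j/8)$, and

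$$\mu(W(G))\le\mu(U)-2\beta<\mu(W(F))-\beta.$$

Letting $\eta\to0$ contradicts the continuity assumption. $\square$

*Proof of Theorem 1.3.* Let $n\ge\sigma$. The union of the sets $\mathcal U$ of Proposition 3.5 is open and everywhere dense. Each of its elements $F$ satisfies $\mu(S_c(F))>0$ for some $c>0$. By (1.2), $F$ is bi-Lipschitz on the compact set $S_c(F)$. Hence $\mathcal H^m(v(F))>0$. This proves (i).

Let $n<\sigma$, and assume first that $X$ is compact. By Proposition 1.1(iii), a generic $F$ satisfies the conclusions of both lemmas. At almost every $x\in W(F)$, the functionals $Df_i(x)$ are then extreme points of $B^*$, and $\max_iDf_i(x)w>0$ for all $w\ne0$. The latter condition means that $0$ is an interior point of their convex hull. This is impossible for $n<\sigma$, so $\mu(W(F))=0$.

For general $X$, the compact case and Proposition 3.1 show that the mappings with $\mu(W(F))=0$ are everywhere dense. They form the intersection of the open sets $\{F:\mu(W(F))<1/k\}$, $k=1,2,\dots$. Since $F$ is Lipschitz, they also satisfy $\mathcal H^m(v(F))=0$. $\square$

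## 5. Proof of Theorem 1.4

To make the set of minima finite, we need wells which are far apart in $\mathbb R^m$ while their values approximate $v(F)$ very finely. When $n\le m$, the kernel of the derivative provides room for them.

**Lemma 5.1.** *Let $n\le m$ and $\eta\in(0,1)$. Let $F\in\mathcal L(\mathbb R^m)$ be continuously differentiable and $(1-\eta)$-Lipschitz. Then $F$ is a limit of mappings $G\in\mathcal L(\mathbb R^m)$ with finite $W(G)$.*

*Proof.* Put $\kappa=\eta^2/10$ and fix an integer $N\ge(1+6/\kappa)^n$. If $z\in M(F)$, then no vector $w$ satisfies $DF(z)w=-\mathbf 1$. Hence the rank of $DF(z)$ is at most $n-1<m$, and its kernel contains a unit vector $w_z$. Since $M(F)$ is bounded and $DF$ is continuous, all sufficiently small $r>0$ satisfy

$$\|F(z+tw_z)-F(z)\|\le\kappa r,\qquad z\in M(F),\quad0\le t\le2Nr.\tag{5.1}$$

Fix such an $r$. Choose $z_1,\dots,z_p\in M(F)$ whose values form a maximal subset of $v(F)$ with mutual distances at least $\kappa r$. We choose successively points

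$$x_j\in Y_j:=\{z_j+2lr\,w_{z_j}:\ l=0,\dots,N\}$$

with mutual distances at least $r$.

Suppose that $x_1,\dots,x_{j-1}$ have been chosen. If $x_q$ is at distance less than $r$ from a point of $Y_j$, then (5.1) gives $\|F(z_q)-F(z_j)\|\le r+2\kappa r\le3r$. At most $(1+6/\kappa)^n\le N$ indices $q$ satisfy this inequality. Each of them excludes at most one of the $N+1$ points of $Y_j$, since these points are at least $2r$ apart. So $x_j$ can be chosen.

By Proposition 1.1(i), maximality and (5.1),

$$\text{for each }x\in\mathbb R^m\text{ there is }j\text{ with }F(x_j)\le F(x)+2\kappa r\mathbf 1.\tag{5.2}$$

Put $\tau=\eta r/2$ and

$$g_i(x)=\min\Big\{f_i(x),\ \min_j\big(f_i(x_j)-\tau+|x-x_j|\big)\Big\}.$$

We have

$$f_i(x_j)-\tau+|x-x_j|\ge f_i(x)-\tau+\eta|x-x_j|.\tag{5.3}$$

Hence $G\in\mathcal L(\mathbb R^m)$ and $\tilde d(F,G)\le\tau$. Moreover, the $j$th term may be omitted from the minimum when $|x-x_j|\ge r/2$.

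If $|x-x_j|\le\tau/2$, then all the other points $x_q$ are at distance at least $r/2$ from $x$, and $f_i(x_j)-\tau+|x-x_j|\le f_i(x)$. Therefore

$$G(x)=F(x_j)+(|x-x_j|-\tau)\mathbf 1,$$

and $G(x_j)\ll G(x)$ unless $x=x_j$.

If $x$ is at distance greater than $\tau/2$ from all of $x_1,\dots,x_p$, take $j$ as in (5.2). By (5.3),

$$G(x)\ge F(x)+(\eta\tau/2-\tau)\mathbf 1\ge G(x_j)+(\eta\tau/2-2\kappa r)\mathbf 1.$$

Since $\eta\tau/2=\eta^2r/4>2\kappa r$, again $G(x_j)\ll G(x)$.

Thus $W(G)\subset\{x_1,\dots,x_p\}$. As $r$ is arbitrarily small, the lemma follows. $\square$

*Proof of Theorem 1.4.* The density statement follows from Proposition 3.2 and Lemma 5.1. For $k=1,2,\dots$, let $\mathcal U_k$ be the set of those $F$ for which $W(F)$ is covered by finitely many open balls whose radii satisfy $\sum_jr_j^{1/k}<1/k$. This set is open by Proposition 1.1(iii), and it contains every $F$ with finite $W(F)$. If $F\in\bigcap_k\mathcal U_k$, then $W(F)$ has Hausdorff dimension zero. So does its Lipschitz image $F(W(F))\supset v(F)$. $\square$

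## 6. Proof of Theorem 1.2

In this section the norm is Euclidean. A subset of $\mathbb R^m$ is *semilinear* if it is a finite Boolean combination of half-spaces. Linear projections of semilinear sets are semilinear, by Fourier–Motzkin elimination.

**Lemma 6.1.** *Let $Z\subset\mathbb R^m$ be semilinear and $\tau>0$. There is a nonexpansive surjection $\pi:\mathbb R^m\to\mathbb R^m$, with $|\pi(x)-x|\le\tau$ for all $x$, such that $\pi^{-1}(z)$ meets the interior of $\pi^{-1}(Z)$ for every $z\in Z$.*

*Proof.* Choose finitely many affine functions $a_l(x)=\langle p_l,x\rangle+b_l$ whose signs, in $\{-1,0,1\}$, determine membership in $Z$. After scaling, $\sum_l|p_l|\le\tau$. Let $\pi$ be the proximal mapping of the convex function $\phi=\sum_l|a_l|$. By [8], $\pi$ is nonexpansive, and $\pi(x)=y$ if and only if $x-y\in\partial\phi(y)$. Here

$$\partial\phi(y)=\sum_{a_l(y)\ne0}\operatorname{sgn}(a_l(y))\,p_l+\sum_{a_l(y)=0}[-1,1]\,p_l.$$

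In particular, $\pi$ is onto and $|\pi(x)-x|\le\tau$.

Let $z\in Z$. Put $L=\operatorname{span}\{p_l:a_l(z)=0\}$ and $p=\sum_l\operatorname{sgn}(a_l(z))p_l$. For all small $h\in L^\perp$ and $h'\in L$, the functions $a_l$ have the same signs at $z+h$ as at $z$, and $p+h'\in\partial\phi(z+h)$. Hence $\pi(z+p+h+h')=z+h\in Z$. Thus $z+p$ lies in $\pi^{-1}(z)$ and in the interior of $\pi^{-1}(Z)$. $\square$

**Lemma 6.2.** *Let $C_1,C_2\subset\mathbb R^m$ be disjoint closed cubes. The mappings $F\in\mathcal L(X)$ for which no $x\in W(F)\cap C_1$ and $y\in W(F)\cap C_2$ satisfy $F(y)\le F(x)$ form an open everywhere dense set.*

*Proof.* The complement is closed by Proposition 1.1(ii). By Proposition 3.2, it suffices to take $X=\mathbb R^m$ and to approximate a mapping $F$ which is affine on the simplices of a locally finite triangulation and $(1-\eta)$-Lipschitz for some $\eta\in(0,1)$.

Let $C_1',C_2'$ be disjoint closed cubes which contain $C_1,C_2$ in their interiors. Put

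$$u(x)=\max_{y\in C_2'}\min_i\,(f_i(x)-f_i(y)),\qquad Z=\{x\in C_1':u(x)=0\}.$$

The subsets of $C_1'$ on which $u\ge0$ and $u>0$ are projections of semilinear sets. Hence $Z$ is semilinear. Take $\pi$ from Lemma 6.1, with $\tau$ so small that $\pi(C_1)\subset C_1'$ and $\pi(C_2)\subset C_2'$. Put

$$\psi(x)=\eta\min\{\tau,\operatorname{dist}(x,\mathbb R^m\setminus\pi^{-1}(Z))\},\qquad G=F\circ\pi-\psi\mathbf 1.$$

Then $G\in\mathcal L(\mathbb R^m)$ and $\tilde d(F,G)\le2\tau$. The function $\psi$ vanishes outside $\pi^{-1}(Z)$, and in particular on $\pi^{-1}(C_2')$.

Suppose that $x\in W(G)\cap C_1$, $y\in C_2$ and $G(y)\le G(x)$. Then $u(\pi(x))\ge\psi(x)$. If this inequality were strict, the surjectivity of $\pi$ would give $y'\in\pi^{-1}(C_2')$ with $G(y')\ll G(x)$. Hence

$$u(\pi(x))=\psi(x).\tag{6.1}$$

If $\psi(x)>0$, then $\pi(x)\in Z$, which contradicts (6.1). So $\psi(x)=0$, and (6.1) gives $\pi(x)\in Z$. By Lemma 6.1 there is $x'$ with $\pi(x')=\pi(x)$ and $\psi(x')>0$. Then $G(x')\ll G(x)$, a contradiction. Thus $G$ has the required property, and $\tau$ is arbitrarily small. $\square$

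**Lemma 6.3.** *For each hyperplane $\Pi\subset\mathbb R^m$, the set $\{F\in\mathcal L(X):W(F)\cap\Pi=\emptyset\}$ is open and everywhere dense.*

*Proof.* Openness follows from Proposition 1.1(iii). For density we may again assume that $X=\mathbb R^m$ and that $F$ is $(1-\eta)$-Lipschitz. Write $\Pi=\{x:\langle x,e\rangle=b\}$ with $|e|=1$, and let $\tau>0$. Let $\pi$ replace the coordinate $s=\langle x,e\rangle$ by the point of $[s-\tau,s+\tau]$ nearest to $b$, leaving the orthogonal component unchanged. This mapping is nonexpansive. Put

$$G(x)=F(\pi(x))+\eta\max\{0,\tau-|\langle x,e\rangle-b|\}\,\mathbf 1.$$

Then $G\in\mathcal L(\mathbb R^m)$ and $\tilde d(F,G)\le2\tau$. For $x\in\Pi$ we have $G(x+\tau e)=F(x)\ll G(x)$. $\square$

*Proof of Theorem 1.2.* Recall that here $\sigma=m+1$. For an open ball $V\subset\mathbb R^m$, let $\mathcal G_V$ be the set of those $F$ for which one of the following holds:

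- $W(F)\cap V=\emptyset$;
- $M(F)\cap V$ has at least two points and, in the case $n>m$, contains a set of positive measure.

The interior of $\mathcal G_V$ is everywhere dense. Indeed, let $\mathcal O\subset\mathcal L(X)$ be open and nonempty. If $W(F)\cap V=\emptyset$ for all $F\in\mathcal O$, then $\mathcal O\subset\mathcal G_V$. Otherwise choose $F\in\mathcal O$ and $z\in W(F)\cap V$. Proposition 3.5 with a small $\epsilon$ gives a nonempty open subset of $\mathcal O\cap\mathcal G_V$.

Thus a generic $F$ belongs to $\mathcal G_V$ for all balls with rational center and radius. It also satisfies the conclusion of Lemma 6.2 for all pairs of disjoint cubes with rational vertices, and that of Lemma 6.3 for all hyperplanes on which one coordinate is a rational constant. Fix such an $F$.

Let $x\in W(F)$ and $F(y)\le F(x)$. Then $y\in W(F)$, and so $y=x$ by Lemma 6.2. Hence $M(F)=W(F)$, and $F$ is one-to-one on this nonempty compact set. The set is totally disconnected by Lemma 6.3. It has no isolated points, because $F$ belongs to the sets $\mathcal G_V$. Therefore $M(F)$ and its homeomorphic image $v(F)$ are Cantor sets. This proves (i).

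Assertion (ii) follows from Theorem 1.4.

Let $n>m$. Since $F$ belongs to the sets $\mathcal G_V$, every nonempty relatively open subset of $M(F)$ has positive measure. The measure $\mathcal H^m(v(F))$ is generically positive by Theorem 1.3(i). It is finite because $v(F)$ is a Lipschitz image of a compact subset of $\mathbb R^m$. This proves (iii). $\square$

## 7. An example

Let $m=n=3$. Equip $\mathbb R^3$ with the $\ell_4$ norm, and let

$$X=\{h\in\mathbb R^3:h_1+h_2+h_3\ge0\},\qquad P=\partial X.$$

Let $w_i\in P$ be the unit vector whose $i$th coordinate is $2\cdot18^{-1/4}$ and whose other coordinates are $-18^{-1/4}$. The derivative of the norm at $w_i$ is

$$\xi_i(h)=18^{-3/4}\big(9h_i-(h_1+h_2+h_3)\big).$$

These three functionals are linearly independent, and their sum is nonnegative on $X$. Hence there is $c>0$ with $\max_i\xi_i(h)\ge c|h|$ for all $h\in X$.

Put $f_i(x)=\max\{\xi_i(x),|x|-2\}$. Then $F\in\mathcal L(X)$, and $f_i=\xi_i$ on $X\cap B(0,1)$. If $x\in P\cap B(0,1)$ and $y\in X$, then $y-x\in X$ and $f_i(y)-f_i(x)\ge\xi_i(y-x)$. Thus $P\cap B(0,1)\subset S_c(F)$.

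By Proposition 3.3, every $G$ in a neighborhood of $F$ satisfies $\mathcal H^2(S_{c/2}(G))>0$, and hence also $\mathcal H^2(v(G))>0$. So both conclusions of Theorem 1.4 fail for this norm and this $X$, although $n=m$. On the other hand, $\sigma=4$, and Theorem 1.3 shows that $W(G)$ generically has volume zero.
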